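# Heterogeneous Proportions Speed Up Unsupervised Federated Learning: Minimax Rates for Mixtures without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a federated mixture model, $K$ tasks of size $n$ share $R$ components in dimension $d$, and each task has its own mixture proportions. The theory of federated EM counts this heterogeneity as a cost, and it assumes separated components and a good initialization. We remove both assumptions and determine the minimax rate for the shared parameters, for every fixed $R$ and with no logarithmic gap. With equal proportions, the rate is the known $(nK)^{-1/(4R-2)}+(d/nK)^{1/4}$. With fully heterogeneous proportions, it improves to
$$(n^2K)^{-\frac1{4R-2}}+(nK)^{-\frac1{2R}}+\Big(\frac d{n^2K}\Big)^{1/4}+\Big(\frac d{nK}\Big)^{1/2}.$$
Between these extremes, the rate is an explicit function of $R-1$ intraclass correlations, and a two-round estimator attains it without knowing them. The theory covers Gaussian mixtures and mixtures of regressions. In fixed dimension, we also determine the cost of outlier tasks up to a logarithmic factor. Finally, we show that a discrepancy $h$ between the parameters of different tasks can cost polynomially more than $h$.

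## 1 Introduction

Federated EM algorithms fit mixtures whose components are shared across tasks and whose proportions are not (Marfoq et al., 2021). Tian, Weng and Feng (2024) developed a finite-sample theory to explain when such algorithms beat local learning. Their examples require separated components, $n\gtrsim d$ observations per task, and initial estimates that are accurate and have aligned labels. Each task can then already find the clusters by itself.

This paper studies what federation can achieve when the components may be arbitrarily close. A natural guess is that $K$ tasks are worth at most one sample of size $nK$. The guess is wrong. When the proportions vary, the grouping of observations into tasks carries information that changes the exponent of the rate. We determine this change.

We use the following notation. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $R$, the constants in the assumptions, and the failure probability $\alpha$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. A polynomial $f$ is identified with its coefficient vector, whose Euclidean norm is $|f|$. For a vector $a$, we write $a(f)$ for its inner product with $f$.

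## 2 Federated Learning of Mixtures without Separation

### 2.1 Problem Setting

Fix $R\ge2$ and a known family of densities $p(\cdot\,;\theta)$. The tasks are independent, and task $k\in[K]$ observes $n\ge4$ i.i.d. draws from
$$\sum_{r=1}^R w^{(k)}_r\,p(\cdot\,;\theta_r),\qquad \theta_r\in\mathbb R^d,\quad \|\theta_r\|\le1 .$$
The probability vectors $w^{(k)}$ are deterministic and unknown. Put
$$W=\frac1K\sum_k w^{(k)}w^{(k)\top},\qquad \bar w=W\mathbf 1 .$$
We assume that $\bar w_r\ge c_w/R$ for a constant $c_w\in(0,1/4]$. A component may be absent from many tasks, and the $\theta_r$ may coincide.

The loss is the Hausdorff distance $d_H(\hat\theta,\theta)$ between the sets $\{\hat\theta_r\}$ and $\{\theta_r\}$. Once it is below half the minimum separation, it equals $\max_r\|\hat\theta_r-\theta_r\|$ after relabeling.

For a unit vector $u$ and univariate polynomials $f,g$, define
$$G_{k,u}(f)=\sum_r w^{(k)}_rf(u^\top\theta_r),\qquad M_u(f,g)=\sum_{r,s}W_{rs}\,f(u^\top\theta_r)\,g(u^\top\theta_s).$$
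Thus $M_u(f,g)=K^{-1}\sum_kG_{k,u}(f)G_{k,u}(g)$. The **heterogeneity profile** of $(\theta,W)$ is
$$\tau_j^2=\inf_{\|u\|=1,\ \deg f\le j}\ \frac{M_u(f,f)}{\sum_r\bar w_rf(u^\top\theta_r)^2},\qquad 0\le j\le R-1, \tag{1}$$
where zero denominators are excluded. We have $1=\tau_0\ge\tau_1\ge\dots\ge\tau_{R-1}\ge0$.

For $j\ge1$, $\tau_j^2$ is an intraclass correlation. Take a polynomial of degree at most $j$ in a projection of the latent parameter. At least a fraction $\tau_j^2$ of its variance lies between tasks.

Equal proportions give $\tau_1=0$, unless all the $\theta_r$ coincide. In the other direction, $\tau_j^2\ge\lambda_{\min}(W)$ for every $j$. Proportions drawn from a fixed Dirichlet law, as in the simulations of Tian, Weng and Feng (2024), therefore have $\tau_{R-1}\asymp1$ with high probability when $K$ is large.

### 2.2 Related Works

**Federated and multi-task learning.** Tian, Weng and Feng (2024) and Tian et al. (2022) analyze EM for separated mixtures, allowing outlier tasks and parameters that differ by $h$. Duan and Wang (2023) and Tian, Li and Avella Medina (2026) study robust multi-task learning more generally.

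**Minimax rates for one mixture.** Heinrich and Kahn (2018) and Wu and Yang (2020) established the Wasserstein rate $N^{-1/(4R-2)}$ for $N$ i.i.d. observations. Doss et al. (2023) found the additional term $(d/N)^{1/4}$ for Gaussian location mixtures. Recent work treats efficient estimation (He and Cheng, 2026), component-wise rates (Le et al., 2026) and unknown covariance (Bui, 2026). From this literature we take unbiased polynomial moments, moment matching, and reduction to one-dimensional projections.

**Grouped and dependent observations.** Grouping and dependence are known to help identification (Gassiat and Rousseau, 2016; Vandermeulen and Scott, 2019). Nguyen (2016) and Wei and Nguyen (2022) give convergence rates in hierarchical models. Zhang and Weinberger (2022) show that Markov dependence between labels improves the rate for a symmetric two-component Gaussian mixture, which is the closest precedent for our dimension-dependent term. Products of split-sample averages are used for subspace estimation by Kong et al. (2020). We know of no published minimax rate for $R$ unseparated components that reflects the heterogeneity of the proportions.

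### 2.3 A Federated Cross-Moment Estimator

The rates are expressed through two functions of a noise level $\zeta>0$:
$$\Phi(\zeta;\tau)=\min_{0\le j\le R-1}\Big\{\Big(\frac{\zeta}{n\tau_j^2}\Big)^{\frac1{2R-1}}+\Big(\frac{\zeta}{\sqrt n\,\tau_j}\Big)^{\frac1{2R-1-j}}\Big\},$$
$$\Psi(\zeta;\tau)=\min_{j\in\{0,1\}}\Big\{\Big(\frac{\zeta}{n\tau_j^2}\Big)^{\frac12}+\Big(\frac{\zeta}{\sqrt n\,\tau_j}\Big)^{\frac1{2-j}}\Big\}.$$
A term with $\tau_j=0$ is infinite.

The estimator uses known functions $\varphi_{u,i},\psi_1,\psi_2$ of one observation, with $\psi_2$ symmetric and
$$\mathbb E_\theta\varphi_{u,i}=(u^\top\theta)^i,\qquad\mathbb E_\theta\psi_1=\theta,\qquad\mathbb E_\theta\psi_2=\theta\theta^\top. \tag{2}$$

**Algorithm 1.** Each task splits its data into four blocks of size $\lfloor n/4\rfloor$.

*Round 1, local update.* Task $k$ averages $\psi_1$ over blocks 1 and 2 to obtain $\hat\mu_k$ and $\hat\mu_k'$. It also averages $\psi_2$ over block 1.

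*Round 1, central update.* Let $\hat B_0$ be the mean of the $\psi_2$ averages, and let $\hat B_1$ be the symmetric part of $K^{-1}\sum_k\hat\mu_k\hat\mu_k'^\top$. Let $\hat V$ be spanned by the top $R$ eigenvectors of each matrix, or $\hat V=\mathbb R^d$ if $d\le 2R$. Choose a set $\mathcal U$ of at most $C$ unit vectors in $\hat V$ with the property
$$\forall v_1,\dots,v_R\in\hat V\ \ \exists u\in\mathcal U:\quad |u^\top v_r|\ge c\|v_r\|\ \text{ for all }r. \tag{3}$$
A $c$-net of the sphere suffices, since a random unit vector satisfies (3) with constant $2c$ with positive probability.

*Round 2, local update.* For each $u\in\mathcal U$, task $k$ averages $(\varphi_{u,i})_{i=0}^{2R-1}$ over blocks 3 and 4 to obtain $a_{k,u}$ and $b_{k,u}$.

*Round 2, central update.* Put $\hat M_u(f,g)=K^{-1}\sum_ka_{k,u}(f)\,b_{k,u}(g)$. A *candidate* consists of $R$ points in the unit ball of $\hat V$ and a positive semidefinite matrix $W$. The entries of $W$ must be nonnegative and sum to one, and its row sums must be at least $c_w/R$.

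Each candidate has its own forms $M_u$ and profile $\tau$. Write $\|f\|_{M_u}=M_u(f,f)^{1/2}$. A candidate is *feasible* if, for all $u\in\mathcal U$ and all $f,g$ of degree less than $2R$,
$$|\hat M_u(f,g)-M_u(f,g)|\le\frac{\kappa}{\sqrt{nK}}\Big(\|f\|_{M_u}|g|+|f|\,\|g\|_{M_u}+\frac{|f||g|}{\sqrt n}\Big). \tag{4}$$
Output the points of a feasible candidate whose value $\Phi(K^{-1/2};\tau)$ is within a factor of two of the infimum. If none is feasible, output zeros.

The server needs only sums over tasks. No task fits a mixture, so there are no labels to align.

### 2.4 Our Contributions

First, we prove matching upper and lower bounds in $n$, $K$, $d$ and the whole profile $\tau$. Heterogeneous proportions raise the effective sample size from $nK$ to as much as $n^2K$.

Second, we prove an inverse inequality for cross moments that is uniform over all ways in which the components can collide. Its proof combines rational interpolation with a Wronskian count.

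Third, we treat the other two features of the model of Tian, Weng and Feng (2024). In fixed dimension, a fraction $\epsilon$ of outlier tasks replaces $K^{-1/2}$ by $K^{-1/2}+\epsilon$, up to logarithms. The cost of task heterogeneity, which is at most of order $h$ under separation, can be polynomially larger without it.

## 3 Theory

### 3.1 Generic Analysis

The first two assumptions serve the upper bounds and the third serves the lower bounds.

**Assumption 3.1 (Polynomial moments).** For all unit $u$, $i<2R$, $\|\theta\|\le1$ and $q\ge2$, the functions in (2) satisfy $(\mathbb E_\theta|\varphi_{u,i}|^q)^{1/q}\le(Cq)^{2R}$.

**Assumption 3.2 (Matrix concentration).** We have $\mathbb E_\theta\|\psi_1\|^2\lesssim d$. With $z_k=\hat\mu_k-\mathbb E\hat\mu_k$ and $z_k'=\hat\mu_k'-\mathbb E\hat\mu_k'$,
$$\mathbb E\|\hat B_0-\mathbb E\hat B_0\|\lesssim\sqrt{\frac d{nK}},\qquad\mathbb E\Big\|\frac1K\sum_kz_kz_k'^\top\Big\|\lesssim\sqrt{\frac d{n^2K}}+\frac d{nK}.$$

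**Assumption 3.3 (Smoothness).** There is $c_0\in(0,1]$ such that, for every unit $u$, the map $s\mapsto p(x;su)$ is positive and $C^{2R-1}$ on $[-c_0,c_0]$, and
$$\int\frac{D_u(x)^4}{\inf_{|s|\le c_0}p(x;su)^3}\,dx\le C,\qquad D_u(x)=\max_{i<2R}\sup_{|s|\le c_0}|\partial_s^ip(x;su)|.$$

Define
$$\rho(\tau)=\min\Big\{1,\ \underbrace{\Phi(K^{-1/2};\tau)}_{\text{resolving the components}}+\underbrace{\Psi(\sqrt{d/K};\tau)}_{\text{finding their span}}\Big\}.$$

**Theorem 3.4 (Upper bound).** Suppose Assumptions 3.1 and 3.2 hold. For every $\alpha\in(0,1)$ there is a constant $\kappa$ such that, with probability at least $1-\alpha$, Algorithm 1 satisfies
$$d_H(\hat\theta,\theta)\le C\rho(\tau),$$
where $\tau$ is the profile of the true model.

**Theorem 3.5 (Lower bound).** Suppose Assumption 3.3 holds and $K\ge K_0(R)$. Let $\tau_0=1$ and $1/(12R^2)\ge\tau_1\ge\dots\ge\tau_{R-1}\ge0$. For every estimator based on all the data, there is a model with profile coordinatewise at least $\tau$ under which
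$$\mathbb P\big(d_H(\hat\theta,\theta)\ge c\rho(\tau)\big)\ge1/4 .$$

To interpret the rate, let $d$ be fixed, and suppose that $\tau_j\asymp1$ and all later entries of the profile are zero. Then
$$\rho\asymp(n^2K)^{-\frac1{4R-2}}+(nK)^{-\frac1{4R-2-2j}}. \tag{5}$$
The case $j=0$ is the rate for $nK$ i.i.d. observations. Each further order of heterogeneity removes one of the $2R-1$ moments that the second term pays for. For $j=R-1$, the first term takes over when $K\gtrsim n^{1/(R-1)}$. The $nK$ observations then give the rate that $n^2K$ i.i.d. observations would give.

We next allow outlier tasks. The model holds on an unknown set $S$ with $|S|\ge(1-\epsilon)K$, and the remaining data are arbitrary. The heterogeneity must not rest on a few tasks. We therefore say that the model has **robust profile** at least $\tau$ if every $I\subseteq S$ with $|I|\ge3K/4$ has average proportions at least $c_w/R$ and profile at least $\tau$.

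**Theorem 3.6 (Outlier tasks).** Let $d$ be fixed, let $\epsilon\le1/16$ be known, and put $\zeta=K^{-1/2}+\epsilon$. Consider the models with robust profile at least $\tau$.

(i) Under Assumption 3.1, an estimator that does not use $\tau$ satisfies $d_H(\hat\theta,\theta)\le C_d\log^4(2K)\,\Phi(\zeta;\tau)$ with probability at least $1-\alpha$.

(ii) Under the conditions of Theorem 3.5, every estimator has error at least $c\,\Phi(\zeta;\tau)$ with probability at least $1/4$, for some such model and some outlier distribution.

Finally, let task $k$ have its own parameters $\theta^{(k)}_r$, each within $h$ of a common center. For separated mixtures, Tian, Weng and Feng (2024) show that this adds at most $Ch$ to the error bound. That conclusion does not extend to unseparated mixtures.

**Proposition 3.7 (Cost of task heterogeneity).** Let $R=3$, $d=1$, $K\ge3$ and $N=nK$, and suppose Assumption 3.3 holds. Let $N^{-1/2}\le h\le cN^{-1/8}$. Every estimator of $\theta^{(1)}$ has Hausdorff error at least $c\,h^{1/3}N^{-1/12}$ with probability at least $1/4$, for some model with similarity level $h$ and $\lambda_{\min}(W)\ge c$.

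For $K\le\sqrt n$, Theorem 3.4 gives error $N^{-1/6}$ on this class at $h=0$. At $h=N^{-1/6}$, an additive cost would leave that order unchanged. The proposition gives the larger lower bound $N^{-5/36}$.

### 3.2 Proof Sketch of Theorems 3.4 and 3.5

Take $d=1$, and suppose a candidate misses a true parameter by $\delta$. If a polynomial $g$ vanishes at the candidate's points, the candidate predicts $M(f,g)=0$ for every $f$.

A dimension count gives such a $g$ of degree at most $2R-1-j$ that agrees, at the true parameters, with some $f$ of degree at most $j$. The true cross moment is then a mean of squares, $M(f,g)=M(f,f)$, and (1) bounds it from below.

When all distances are of order $\delta$, the normalized polynomials $f$ and $g$ carry signals $\tau_j\delta^j$ and $\tau_j\delta^{2R-1-j}$. Each is observed with noise $n^{-1/2}$. The signal-to-noise ratio of their product in one task is
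$$\min\{n\tau_j^2\delta^{2R-1},\ \sqrt n\,\tau_j\delta^{2R-1-j}\}.$$
Equating this with $K^{-1/2}$ gives $\Phi$. The main difficulty is that the parameters can cluster at many scales, so that $f$ could have large coefficients but small values at the parameters. Lemma A.1 controls this effect.

For the lower bound, we take two $R$-point measures with $2R-2$ matching moments and tilt both by random multiples of their common orthogonal polynomials. The tilt of degree $j$ first appears in moment $j$. It first distinguishes the two measures in moment $2R-1-j$. This reproduces the two signals above.

### 3.3 Example 1: Gaussian Mixture Models

Let $p(\cdot\,;\theta)$ be the density of $N(\theta,I_d)$, and let $\mathrm{He}_i$ be the monic Hermite polynomials. Take $\varphi_{u,i}=\mathrm{He}_i(u^\top x)$, $\psi_1=x$ and $\psi_2=xx^\top-I$.

**Corollary 3.8.** If $d\le nK$, Gaussian mixtures satisfy Assumptions 3.1–3.3. For $K$ and $\tau$ as in Theorem 3.5, their minimax rate is $\rho(\tau)$.

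For $d>nK$ we have $\rho=1$, which the zero estimator attains.

### 3.4 Example 2: Mixtures of Regressions

Under $p(\cdot\,;\theta)$, let $x\sim N(0,I_d)$ and $y\mid x\sim N(x^\top\theta,1)$. Take $\varphi_{u,i}=y^i\mathrm{He}_i(u^\top x)/i!$, $\psi_1=yx$ and $\psi_2=y^2(xx^\top-I)/2$.

**Corollary 3.9.** If $d\log^2(nK)\le nK$, mixtures of regressions satisfy Assumptions 3.1–3.3. For $K$ and $\tau$ as in Theorem 3.5, their minimax rate is also $\rho(\tau)$.

## 4 Discussions

Each task must learn its own proportions from its own $n$ observations, so heterogeneity is a cost for estimating the proportions. For the shared parameters it is a gain, and the profile (1) determines its size. Under full heterogeneity and with many tasks, doubling $n$ has the same effect on the rate as quadrupling $K$.

The results have several limitations. The number $R$ is fixed and known, and the constant in Lemma A.1 comes from compactness. Round 1 communicates $d\times d$ matrices. The final fit is a nonconvex problem in $O(R^2)$ variables, and the robust version also searches over subsets of tasks. We do not know whether an EM algorithm attains these rates. Theorem 3.6 is restricted to fixed dimension. For $h>0$ we have proved only a lower bound, and the exact rate remains open.

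## Appendix A: Proofs

### A.1 Two Lemmas on Polynomials

Write $[f]_r=\max\{|f(z)|:z\in\mathbb C,\ |z|\le r\}$. The maximum principle, applied to the reversed polynomial, gives
$$[f]_{r'}\le(r'/r)^{\deg f}\,[f]_r\qquad(r\le r'). \tag{6}$$

In this subsection, $P=\prod_r(x-\theta_r)$ and $\tilde P=\prod_r(x-\tilde\theta_r)$ have degree $R$, and $0\le j\le R-1$. The first lemma uses the Wronskian count from the proof of the Mason–Stothers theorem (Mason, 1984).

**Lemma A.1.** Suppose that all $\theta_r\in[-2,2]$, and that each is within $\delta\in(0,2]$ of a root of $\tilde P$. Let $g\ne0$ be a multiple of $\tilde P$ with $\deg g\le2R-1-j$. Suppose its remainder $f$ modulo $P$ has degree at most $j$. Then
$$[f]_2\,[g]_2\le C\delta^{-(2R-1)}[g]_\delta^2 .$$

*Proof.* Since $P$ is monic with bounded coefficients, $[f]_2\le\Lambda[g]_2$ for a constant $\Lambda=\Lambda(R)>0$. Let $r$ be the smallest radius in $[\delta,2]$ with $[f]_r\le\Lambda[g]_r$. We claim that
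$$[g]_r\le C(r/\delta)^{R-1}[g]_\delta. \tag{7}$$
The degrees of $f$ and $g$ sum to at most $2R-1$. Hence (6) and (7) give
$$[f]_2[g]_2\le\Lambda(2/r)^{2R-1}[g]_r^2\lesssim r^{-1}\delta^{-(2R-2)}[g]_\delta^2,$$
which proves the lemma.

Suppose that (7) fails along a sequence of instances with $C\to\infty$. Then eventually $r>\delta$, so $[f]_r=\Lambda[g]_r$ by continuity. Rescale the variable so that $r=1$, keep the name $\delta$ for $\delta/r$, and normalize $[g]_1=1$. Now
$$[f]_1=\Lambda,\qquad [g]_\delta=o(\delta^{R-1}).$$
By (6), $[g]_\delta\ge\delta^{2R-1}$, so $\delta\to0$. By Cauchy's estimates, the coefficients of $1,x,\dots,x^{R-1}$ in $g$ tend to zero.

Pass to a subsequence on which $g\to g_0$, $f\to f_0$, and each rescaled root of $P$ either converges or tends to infinity. Let $a$ be the number of roots that converge. Both limits are nonzero, $x^R$ divides $g_0$, and $\deg f_0<R$. Thus $g_0$ and $f_0$ are linearly independent. With $q_0=g_0-f_0$, the Wronskian
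$$\mathcal W=g_0'q_0-g_0q_0'=f_0'q_0-f_0q_0'$$
is therefore nonzero.

The polynomial $g-f$ is divisible by $P$, and at least $R-a$ of its roots escape to infinity. By Hurwitz's theorem, $\deg q_0\le R-1-j+a$. The second expression for $\mathcal W$ gives
$$\deg\mathcal W\le a+R-2 .$$

Now let $m\ge1$ roots of $P$ converge to a point $z\ne0$. Then $q_0$ vanishes at $z$ to order at least $m$. Also $g_0(z)=0$, because each root of $P$ is within $\delta\to0$ of a root of $g$. By the first expression, $\mathcal W$ vanishes at $z$ to order at least $m$.

If $m\ge0$ roots converge to zero, then $\mathcal W$ vanishes there to order at least $R+m-1$. In total, $\mathcal W$ has at least $a+R-1$ zeros, which exceeds its degree. ∎

**Lemma A.2.** Let $\theta,\tilde\theta\in[-1,1]^R$ with $\delta=\max_r\min_s|\theta_r-\tilde\theta_s|>0$. Let $\bar w$ be a probability vector with entries at least $c_w/R$. There is a real multiple $g$ of $\tilde P$, with $|g|=1$ and $\deg g\le2R-1-j$, for which one of the following holds.

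(a) $\big|\sum_r\bar w_rg(\theta_r)\big|\gtrsim\delta^{2R-1-j}$.

(b) Some $f$ of degree at most $j$ agrees with $g$ at every $\theta_r$. Moreover, with $A=\max_r|f(\theta_r)|$,
$$|f|\lesssim1,\qquad A\gtrsim\delta^{2R-1-j},\qquad A^2\gtrsim\delta^{2R-1}|f| .$$

*Proof.* Relabel and translate so that $\theta_1=0$ attains the maximum defining $\delta$. Then $\tilde P$ has no root in $|z|<\delta$. The original coefficient norm is equivalent to $[\cdot]_2$.

The multiples of $\tilde P$ with degree at most $2R-1-j$ form a space of dimension $R-j$. Requiring the remainder modulo $P$ to have degree at most $j$ imposes $R-1-j$ linear conditions. Take a solution $g$ with $|g|=1$. Let $f$ be its remainder, and put $A=\max_r|g(\theta_r)|$.

Fix a small constant $c_1$. If $A\ge c_1[g]_\delta$, then (b) follows from (6) and Lemma A.1.

Suppose instead that $A<c_1[g]_\delta$. Since $g$ has fewer than $2R$ roots, there is $b\in[\delta/2,\delta]$ such that no root has modulus in $(b-\delta/(8R),\,b)$. Remove the roots of modulus less than $b$, counted with multiplicity:
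$$g_1(x)=g(x)\prod_{g(z)=0,\ |z|<b}\frac{\delta}{x-z}.$$
Fewer than $R$ roots are removed, and $g_1$ is still a real multiple of $\tilde P$. We have $[g]_\delta\le2^R[g_1]_\delta$.

Every root of $g_1$ has modulus at least $b\ge\delta/2$. Hence $g_1$ has constant sign on $(-b,b)$, and $|g_1(0)|\ge3^{-2R}[g_1]_\delta$. If $|\theta_r|\ge b$, then $|g_1(\theta_r)|\le(8R)^RA$. It follows that
$$\Big|\sum_r\bar w_rg_1(\theta_r)\Big|\ge\Big(\frac{c_w}{R}\,3^{-2R}-(16R)^Rc_1\Big)[g_1]_\delta .$$
For small $c_1$, the right side is at least $c\,\delta^{2R-1-j}|g_1|$ by (6). Thus $g_1/|g_1|$ satisfies (a). ∎

### A.2 Proof of Theorem 3.4

Put $t=n^{-1/2}$ and $\eta=(nK)^{-1/2}$. Let $U$ have orthonormal columns that span the column space of the $K\times R$ matrix of proportions. If a matrix $E$ has independent centered rows $E_k$, then
$$\mathbb E\|U^\top E\|_F^2\le R\max_k\mathbb E\|E_k\|^2. \tag{8}$$
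Each probability bound below follows from Markov's inequality.

**(I) Part 1: The subspace.** We may assume $d>2R$. Put $\eta_d=\sqrt{d/(nK)}$ and $\mu_k=\sum_rw_r^{(k)}\theta_r$. Let $v$ be any unit vector orthogonal to $\hat V$.

The matrix $B_0=\mathbb E\hat B_0=\sum_r\bar w_r\theta_r\theta_r^\top$ has rank at most $R$. Therefore $v^\top\hat B_0v\le\lambda_{R+1}(\hat B_0)\le\|\hat B_0-B_0\|$, and
$$\sum_r\bar w_r(v^\top\theta_r)^2\lesssim\eta_d. \tag{9}$$

Next put $H^2=K^{-1}\sum_k(v^\top\mu_k)^2$ and $Z=\|K^{-1}\sum_kz_kz_k'^\top\|$. The vector $(v^\top\mu_k)_k$ lies in the range of $U$. Applying (8) to the rows $z_k$ and to the rows $z_k'$ gives, uniformly in $v$,
$$|v^\top\hat B_1v-H^2|\le C\eta_dH+Z .$$
On unit vectors orthogonal to all the $\theta_r$, the quadratic form of $\hat B_1$ is at most $Z$. By the Courant–Fischer theorem, $v^\top\hat B_1v\le\lambda_{R+1}(\hat B_1)\le Z$. Hence $H\lesssim\eta_d+\sqrt Z$. By (1) and Assumption 3.2,
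$$\tau_1\Big(\sum_r\bar w_r(v^\top\theta_r)^2\Big)^{1/2}\le H\lesssim\eta_d+\Big(\frac d{n^2K}\Big)^{1/4}. \tag{10}$$
Since $\bar w_r\ge c_w/R$, (9) and (10) show that every $\theta_r$ is within $C\Psi(\sqrt{d/K};\tau)$ of $\hat V$, with probability at least $1-\alpha/2$.

**(II) Part 2: Feasibility.** Condition on Round 1. The projections of the $\theta_r$ onto $\hat V$, together with the true $W$, form a candidate. Its profile is at least $\tau$, and its forms $M_u$ equal the true ones for $u\in\mathcal U$.

Fix $u$ and drop it from the notation. Write $a_k(f)=G_k(f)+e_k(f)$ and $b_k(g)=G_k(g)+e_k'(g)$. The error vectors are independent and centered, with second moments $O(t^2)$. We have
$$\hat M(f,g)-M(f,g)=\frac1K\sum_k\big[G_k(f)e_k'(g)+e_k(f)G_k(g)+e_k(f)e_k'(g)\big].$$
The vector $(G_k(f))_k$ lies in the range of $U$ and has norm $\sqrt K\|f\|_M$. By (8), the first two terms are at most $C\eta\|f\|_M|g|$ and $C\eta|f|\|g\|_M$, uniformly in $f$ and $g$. For the third term,
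$$\mathbb E\Big\|K^{-1}\sum_ke_ke_k'^\top\Big\|_F^2\lesssim\eta^2t^2 .$$
A union bound over $\mathcal U$ shows that, for large $\kappa$, this candidate is feasible with probability at least $1-\alpha/2$.

**(III) Part 3: Comparing feasible candidates.** Take two feasible candidates and fix $u\in\mathcal U$. Denote their projected points by $\theta_r$ and $\tilde\theta_r$, and their forms by $M$ and $\tilde M$. Let $\tau$ now be the profile of the first, and put $\delta=\max_r\min_s|\theta_r-\tilde\theta_s|$.

Taking $g=f$ in (4) for both candidates, and using $\eta\le t$, gives $\|f\|_{\tilde M}\lesssim\|f\|_M+t|f|$. If $\tilde P$ divides $g$, then $\tilde M(\cdot,g)=0$. So for such $g$ with $|g|=1$, (4) yields
$$|M(f,g)|\lesssim\eta\big(\|f\|_M+|f|\,\|g\|_M+t|f|\big). \tag{11}$$

Suppose $\delta>0$. Fix $j$ with $\tau_j>0$ and apply Lemma A.2.

In case (a), take $f=1$ in (11). Since $M(1,g)=\sum_r\bar w_rg(\theta_r)$ and $\|g\|_M\lesssim1$, we get $\delta^{2R-1-j}\lesssim\eta\le\eta/\tau_j$.

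In case (b), put $H=\|f\|_M=\|g\|_M$. Then $M(f,g)=H^2$, and $H\gtrsim\tau_jA$ by (1). Inequality (11) becomes $H^2\lesssim\eta H+\eta t|f|$. Hence $H\lesssim\eta$ or $H^2\lesssim\eta t|f|$. By the two lower bounds on $A$,
$$\tau_j\delta^{2R-1-j}\lesssim\eta\qquad\text{or}\qquad\tau_j^2\delta^{2R-1}\lesssim\eta t .$$

Since $j$ was arbitrary, $\delta\lesssim\Phi(K^{-1/2};\tau)$. Apply (3) to the $R$ differences between one point of the first candidate and the points of the second. This gives the same one-sided bound in $\hat V$.

Use this bound in both orders for the output and the projected truth. By the selection rule, the output's value of $\Phi$ is at most twice that of the truth. Adding the projection error from Part 1, and noting that $d_H\le2$, completes the proof. ∎

### A.3 Proof of Theorem 3.5

**(I) Part 1: Construction.** Let $T_j$ be the Chebyshev polynomials. Let $\nu_0$ be the law of $\cos(2\pi J/(2R-1))$ for $J$ uniform on $\{1,\dots,2R-1\}$, and let $\nu_1$ be its reflection about zero.

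Each measure has $R$ atoms of mass at least $1/(2R)$, and their supports are at Hausdorff distance at least $c$. Both integrate $T_1,\dots,T_{2R-2}$ to zero. They therefore share their first $2R-2$ moments with the arcsine law, for which the $T_j$ are orthogonal.

Put $\nu_s=(1-s)\nu_0+s\nu_1$, and $\sigma_j=6R\tau_j$ for $j\ge1$. Then $\sum_{j\ge1}\sigma_j\le1/2$. For $\xi\in\{\pm1\}^{R-1}$, define the probability measure
$$\nu_{s,\xi}=\Big(1+\sum_{j=1}^{R-1}\sigma_j\xi_jT_j\Big)\nu_s .$$
Fix a unit vector $u$ and $\delta\le c_0$. Under hypothesis $s\in\{0,1\}$, each task draws an independent uniform $\xi$. Its mixing measure is the image of $\nu_{s,\xi}$ under $z\mapsto\delta zu$. All proportions are at least $1/(4R)$.

For $K\ge K_0$, with probability at least $0.95$, each sign pattern occurs at least three quarters of its expected number of times. We check that the profile and the robust profile are then at least $\tau$.

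Let $f=\sum_{i\le j}\gamma_iT_i$ with $j\ge1$. Then
$$\int f\,d\nu_{s,\xi}=\gamma_0+\frac12\sum_{i=1}^j\sigma_i\xi_i\gamma_i .$$
Pair the patterns by flipping the sign attached to the largest $|\gamma_i|$, or by flipping all signs if that coefficient is $\gamma_0$. At least one member of each pair gives an integral of magnitude at least $\sigma_j\|\gamma\|_\infty/2$.

At least $3K/8$ tasks have such a pattern, so any set of at least $3K/4$ tasks contains $K/8$ of them. Also $|f(z)|\le R\|\gamma\|_\infty$ on $[-1,1]$. On any such set of tasks, the ratio in (1) is therefore at least $\sigma_j^2/(32R^2)\ge\tau_j^2$.

**(II) Part 2: The distance between the hypotheses.** Let $Q_s$ be the law of one task's data, averaged over $\xi$. We show that the Hellinger distance satisfies
$$\mathrm{Hel}(Q_0,Q_1)\lesssim\sum_{j=0}^{R-1}\min\{n\tau_j^2\delta^{2R-1},\ \sqrt n\,\tau_j\delta^{2R-1-j}\}. \tag{12}$$
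It suffices to bound the square root of the Fisher information of $s\mapsto Q_s$ by the right side, uniformly in $s\in[0,1]$.

Put $\sigma_0=\xi_0=1$. Given $\xi$, one observation has density $p_\xi=\sum_j\xi_jv_j$, where
$$v_j(x)=\sigma_j\int p(x;\delta zu)\,T_j(z)\,d\nu_s(z).$$
We have $v_0/2\le p_\xi\le3v_0/2$. Let $\dot v_j=\partial_sv_j$.

The signed measure $T_j\nu_s$ annihilates polynomials of degree less than $j$. The signed measure $T_j(\nu_1-\nu_0)$ annihilates those of degree less than $2R-1-j$. Taylor's theorem and Assumption 3.3 give
$$\beta_j:=\|v_j/v_0\|_{L^4(v_0)}\lesssim\tau_j\delta^j,\qquad\dot\beta_j:=\|\dot v_j/v_0\|_{L^4(v_0)}\lesssim\tau_j\delta^{2R-1-j}.$$

The score of $Q_s$ at the data $X=(x_1,\dots,x_n)$ is
$$\sum_j\mathbb E[\xi_jS_j(\xi)\mid X],\qquad S_j(\xi)=\sum_{i=1}^n\frac{\dot v_j(x_i)}{p_\xi(x_i)} .$$
Given $\xi$, the summands of $S_j$ are independent and centered. Hence $\|S_j(\xi)\|_4\lesssim\sqrt n\,\dot\beta_j$, which bounds the $j$-th term of the score in $L^2$.

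For $j\ge1$ with $\sqrt n\beta_j\le1$, we improve this bound. Let $\xi^*$ be $\xi$ with its $j$-th sign flipped, and put $\ell=\sum_i\log(p_\xi/p_{\xi^*})(x_i)$. Bayes' rule gives
$$\xi_j\,\mathbb E[\xi_jS_j(\xi)\mid X,\xi_{-j}]=S_j(\xi)\tanh(\ell/2)+\frac{S_j(\xi)-S_j(\xi^*)}{1+e^\ell}.$$
Given $\xi$, each summand of $\ell$ has mean $O(\beta_j^2)$ and $L^4$ norm $O(\beta_j)$. Thus $\|\ell\|_4\lesssim\sqrt n\beta_j$. The triangle inequality and Hölder's inequality give $\|S_j(\xi)-S_j(\xi^*)\|_2\lesssim n\beta_j\dot\beta_j$.

Both terms on the right therefore have $L^2$ norm $O(n\beta_j\dot\beta_j)$. By Jensen's inequality, so does the $j$-th term of the score. This proves (12).

Now let $\delta=c\,\Phi(\zeta;\tau)$ with $\zeta\le1$. For each $j$, $\delta$ is at most $2c$ times one of the two terms indexed by $j$ in $\Phi$. So (12) gives
$$\mathrm{Hel}(Q_0,Q_1)\le Cc\,\zeta. \tag{13}$$
Take $\zeta=K^{-1/2}$ and $c$ small. The total variation distance between $Q_0^{\otimes K}$ and $Q_1^{\otimes K}$ is then at most $0.1$. By Le Cam's method, any estimator has error at least a constant times $\delta$ with probability at least $0.45$ under one hypothesis. Discarding the atypical sign patterns loses at most $0.05$. This proves the lower bound $c\,\Phi(K^{-1/2};\tau)$.

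**(III) Part 3: The dimension term.** For bounded $d$, a comparison of exponents gives $\min\{1,\Psi(\sqrt{d/K};\tau)\}\lesssim\Phi(K^{-1/2};\tau)$. We may thus assume that $d$ is large.

Take $e^{cd}$ unit vectors with $\|u\pm u'\|\ge1/2$ for each distinct pair. Under hypothesis $u$, each task draws a uniform sign $\xi$ and puts mass $(1\pm\sigma_1\xi)/2$ at $\pm\delta u$. Split these atoms evenly into $\lceil R/2\rceil$ and $\lfloor R/2\rfloor$ coincident components. Every polynomial is affine on two points, so the argument of Part 1 again gives profile at least $\tau$ with probability $0.95$.

Write $p_0=p(\cdot\,;0)$. One observation has density $p_0+e+\sigma_1\xi o$, where $e$ and $o$ are the parts of $p(\cdot\,;\delta u)-p_0$ that are even and odd in $\delta$. In $L^2(1/p_0)$, Assumption 3.3 gives $\|e\|\lesssim\delta^2$ and $\|o\|\lesssim\delta$. Put
$$a=n\|e\|^2,\qquad x=n\sigma_1^2\|o\|^2,\qquad y=n\sigma_1\langle e,o\rangle,$$
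so that $y^2\le ax$. For an independent sign $\xi'$, the law $Q_u$ of one task satisfies
$$1+\chi^2(Q_u\,\|\,p_0^{\otimes n})\le\mathbb E\,e^{a+y(\xi+\xi')+x\xi\xi'}\le e^a\cosh(2y)\sqrt{\cosh(2x)} .$$
If $x\le1$ then $y^2\le a$, and always $|y|\le a+x$. Taking logarithms,
$$\mathrm{KL}(Q_u\,\|\,p_0^{\otimes n})\lesssim n\delta^4+\min\{n\tau_1^2\delta^2,\ n^2\tau_1^4\delta^4\}.$$
For $\delta=c'\min\{1,\Psi(\sqrt{d/K};\tau)\}$, this is at most $Cc'^2d/K$. For small $c'$, Fano's inequality gives error at least $\delta/4$ with probability at least $1/2$. Discarding the atypical signs and taking the larger of the two lower bounds completes the proof. ∎

### A.4 Proof of Theorem 3.6

**(I) Part 1: The estimator.** Constants may now depend on $d$. Take $\hat V=\mathbb R^d$, and let the tasks send $a_{k,u}$ and $b_{k,u}$. Put $s=L/\sqrt n$ with $L=C\log^{2R+1}(2K)$. Let $\omega(x)$ be $x$ clipped to $[-3,3]$, and let $\chi(x)=x\,\mathbf 1\{|x|\le2\}$.

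A configuration consists of $R$ parameters in the unit ball, a set $J$ of at least $(1-\epsilon)K$ tasks, and proportions for the tasks in $J$. Their average over any $3K/4$ or more of these tasks must have entries at least $c_w/R$. For each $u\in\mathcal U$, its residuals are $e_k=a_k-G_k$ and $e_k'=b_k-G_k$.

Call the configuration admissible if, for all $u\in\mathcal U$, all residuals on $J$ have norm at most $s$ and
$$\Big\|\sum_Je_k'\Big\|+\sup_{|f|=1}\Big\|\sum_J\omega\Big(\frac{a_k(f)}s\Big)e_k'\Big\|+\sup_{|f|=1}\Big\|\sum_J\chi\Big(\frac{G_k(f)}s\Big)e_k\Big\|\le s\sqrt K, \tag{14}$$
where $\deg f<2R$. Output the parameters of an admissible configuration that minimizes $\Phi(\zeta;\cdot)$ at its robust profile, within a factor of two.

The truth, with $J=S$, is admissible with probability at least $1-\alpha$. Indeed, Assumption 3.1 and the Marcinkiewicz–Zygmund inequality bound the $L^q$ norm of each residual by $Cq^{2R+1/2}/\sqrt n$. Taking $q\asymp\log(2K)$ bounds all residuals by $s$.

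The multipliers in (14) form bounded VC-subgraph classes of dimension $O(1)$. They are independent of the centered errors that they multiply. Symmetrization and the uniform entropy bound (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Corollary 2.2.8) show that the left side of (14) has expectation $O(\sqrt{K/n})$.

**(II) Part 2: The upper bound.** Take two admissible configurations, fix $u$, and define $\delta$ and $\tilde P$ as in Part 3 of Section A.2. Let $\tau$ be the robust profile of the first configuration. The intersection $I$ of their task sets has at least $7K/8$ elements. Passing from either set to $I$ deletes at most $\epsilon K$ terms, so the sums in (14), taken over $I$, are $O(K\zeta s)$.

Let $g$ be a multiple of $\tilde P$ with $|g|=1$. For $k\in I$ we have $G_k(g)=\tilde e_k'(g)-e_k'(g)$. Consequently, for every $f\ne0$,
$$\Big|\sum_IG_k(g)\Big|+\Big|\sum_I\omega\Big(\frac{a_k(f)}{s|f|}\Big)G_k(g)\Big|\lesssim K\zeta s. \tag{15}$$

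Apply Lemma A.2 with the first configuration's average proportions over $I$. In case (a), (15) gives $\delta^{2R-1-j}\lesssim\zeta s$.

In case (b), put $H_k=G_k(f)=G_k(g)$ and $x_k=H_k/(s|f|)$. The argument of $\omega$ in (15) differs from $x_k$ by at most one. If $|x_k|>2$, the $k$-th summand of the second sum is at least $|H_k|$. Otherwise it equals
$$\frac{H_k^2}{s|f|}+\chi(x_k)e_k(f).$$
The terms $\chi(x_k)e_k(f)$ sum to $O(K\zeta s)$, because $|f|\lesssim1$. Therefore
$$\sum_I\min\Big\{|H_k|,\ \frac{H_k^2}{s|f|}\Big\}\lesssim K\zeta s .$$

By Markov's inequality, each summand is $O(\zeta s)$ on some set of at least $3K/4$ tasks. By the definition of the robust profile, one of those tasks has $|H_k|\gtrsim\tau_jA$. Hence
$$\tau_j\delta^{2R-1-j}\lesssim\zeta s\qquad\text{or}\qquad\tau_j^2\delta^{2R-1}\lesssim\zeta s^2 .$$
It follows that $\delta\lesssim L^{2/(2R-1)}\Phi(\zeta;\tau)\lesssim\log^4(2K)\,\Phi(\zeta;\tau)$. Property (3) and the selection rule now prove (i), as in Section A.2.

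**(III) Part 3: The lower bound.** The models in Part 1 of Section A.3 have robust profile at least $\tau$, so the bound $c\,\Phi(K^{-1/2};\tau)$ still holds.

For the dependence on $\epsilon$, we use the argument of Chen, Gao and Ren (2018). Put $\epsilon'=\epsilon/20$ and $\delta=c\,\Phi(\epsilon;\tau)$. By (13), $\mathrm{TV}(Q_0,Q_1)\le\epsilon'$. Then $(1-\epsilon')\max\{Q_0,Q_1\}$ has mass at most one, so some probability law $Q$ dominates it. We can write $Q=(1-\epsilon')Q_i+\epsilon'O_i$ for $i=0,1$ and probability laws $O_i$.

Under hypothesis $i$, make each task an outlier with law $O_i$, independently with probability $\epsilon'$. The data have the same law under both hypotheses, so any estimator errs by $c\delta$ with probability at least $1/2$ under one of them. More than $\epsilon K$ outliers occur with probability at most $0.05$, and so do atypical signs. Finally, $\Phi(\zeta;\tau)\le2\max\{\Phi(K^{-1/2};\tau),\Phi(\epsilon;\tau)\}$, which proves (ii). ∎

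### A.5 Proof of Proposition 3.7

Put $\delta=c_1h^{1/3}N^{-1/12}$ and $b=C_1\delta^2/h$. Choose $C_1$ large, then $c_1$ small, and then the constant in the upper bound on $h$ small. This makes $b\le c_0/2$ and makes $\delta/b$ as small as needed.

In the first model, every task has parameters $(-\delta,\delta,b)$. The proportions cycle through the three permutations of $(1/2,1/4,1/4)$, so $\lambda_{\min}(W)\ge c$. Let $G_k$ be the mixing measure of task $k$.

For a small constant $\gamma>0$, put $q(x)=x^2-(1+\gamma)^2\delta^2$. In the second model, task $k$ has parameters $-(1+\gamma)\delta$, $(1+\gamma)\delta$ and $b_k=G_k(xq)/G_k(q)$. Since $G_k(q)\asymp b^2$,
$$|b_k-b|=\frac{|G_k((x-b)q)|}{G_k(q)}\le\frac{C\delta^2}b\le h .$$
Give these three points the proportions $G_k(\ell_r)$, where the $\ell_r$ are their Lagrange basis polynomials. Evaluated at the old parameters, the $\ell_r$ form a matrix within $O(\gamma+\delta/b)$ of the identity. The new proportions are thus close to the old ones and sum to one, and again $\lambda_{\min}(W)\ge c$.

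The two mixing measures of task $k$ agree on all quadratics and on $(x-b_k)q$, hence on all cubics. Interpolate $\theta\mapsto p(x;\theta)$ by a cubic at $\pm(1+\gamma)\delta$, $b_k$ and $b$. The remainder vanishes at all atoms of both measures except $\pm\delta$, where it is $O(\delta^2b^2D_u(x))$.

By Assumption 3.3, the $\chi^2$ divergence for one observation is $O(\delta^4b^4)=O(C_1^4c_1^{12}/N)$. The laws of all the data are therefore close in total variation. The parameter sets of task 1 are at Hausdorff distance at least $\gamma\delta$, and Le Cam's method completes the proof. ∎

### A.6 Proofs of Corollaries 3.8 and 3.9

The identities (2) follow from Gaussian integration by parts. Each $\varphi_{u,i}$ is a polynomial of degree at most $2i$ in Gaussian variables with bounded means and variances. This gives Assumption 3.1.

For Assumption 3.3, put $z=u^\top x$. The ratio $p(\cdot\,;su)/p(\cdot\,;0)$ equals $e^{sz-s^2/2}$ for Gaussian mixtures and $e^{szy-s^2z^2/2}$ for regressions. Its derivatives in $s$ are polynomials times this ratio. Under $p(\cdot\,;0)$, the variables $z$ and $y$ are independent standard normals, so the required integral is finite for $c_0=1/10$.

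For Assumption 3.2, set $y\equiv1$ in the Gaussian mixture case. The bound $\mathbb E_\theta\|\psi_1\|^2\lesssim d$ is immediate. Let $V$ be the span of the $\theta_r$, and use an orthonormal basis adapted to $V$.

In each of the two error matrices, at most $2Rd$ entries lie outside the $V^\perp\times V^\perp$ block. Their variances are $O(1/(nK))$ and $O(1/(n^2K))$, respectively. The Frobenius norm bounds these parts as required.

The projection of $x$ onto $V^\perp$ is standard Gaussian and independent of $y$. For independent standard Gaussian vectors $g_i,g_i'$ and a fixed vector $\lambda$, Bernstein's inequality and a $1/4$-net give
$$\mathbb E\Big\|\sum_i\lambda_i(g_ig_i^\top-I)\Big\|+\mathbb E\Big\|\sum_i\lambda_ig_ig_i'^\top\Big\|\lesssim\sqrt d\,\|\lambda\|_2+d\,\|\lambda\|_\infty .$$
Apply this conditionally on the responses. For $\hat B_0$, take $\lambda_i=y_i^2$. For the second matrix, take $\lambda_k=\varsigma_k\varsigma_k'$, where $\varsigma_k^2$ and $\varsigma_k'^2$ are the averages of $y^2$ over blocks 1 and 2 of task $k$. In both cases the sum is divided by a quantity of order $nK$.

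For Gaussian mixtures, all these coefficients equal one. The resulting bounds are $\sqrt{d/(nK)}+d/(nK)$ and $\sqrt{d/(n^2K)}+d/(nK)$, which suffice when $d\le nK$.

For regressions, $\mathbb E\max_iy_i^2\lesssim\log(nK)$ and $\mathbb E\max_k\varsigma_k\varsigma_k'\lesssim1+(\log K)/n$. This adds $d\log(nK)/(nK)$ to the first bound and $d\log K/(n^2K)$ to the second. Both terms are absorbed when $d\log^2(nK)\le nK$. Theorems 3.4 and 3.5 now give the corollaries. ∎
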